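# Minimax Rates of Few-Round Federated Regression with Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton-type federated learning reaches the centralized rate $N^{-2r/(2r+\gamma)}$ of kernel ridge regression in a few rounds of model-sized messages, provided that the local covariances lie within $\Delta\lesssim N^{-1/(2r+\gamma)}$ of the pooled one. We determine the best possible rate for every $\Delta$, up to logarithmic factors. The setting has a fixed number of equally sized clients, bounded $M$-dimensional features, bounded labels, and source and capacity exponents with $2r+\gamma>1$. Protocols use polylogarithmically many rounds of $M\,\mathrm{polylog}(N)$ bits, and rates are worst-case over polynomially bounded $M$. For $r\le1/2$, the centralized rate is attainable whatever the heterogeneity. For $r>1/2$, the above condition on $\Delta$ is necessary. Beyond it, the risk grows as a power of $\Delta$ and then stops at $N^{-(2r+1)/(2r+1+2\gamma)}$, so exactly half of the regularity above $1/2$ is lost. The lower bound holds for arbitrary messages and arbitrary predictors. The upper bound is attained by a gated Newton method and allows arbitrary model heterogeneity.

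## 1 Introduction

Clients in a federation may differ in their inputs (data heterogeneity) and in their regression functions (model heterogeneity). If they could exchange Hessians, neither difference would obstruct least squares. In practice they exchange a small number of vectors of the size of the model.

The FedNewton paper (Anonymous) studies generalization under this constraint. Like DANE (Shamir et al., 2014), GIANT (Wang et al., 2018) and the method of Lin et al. (2020), its algorithm applies local inverse Hessians to the global gradient. It obtains the optimal rate of Caponnetto & De Vito (2007) after logarithmically many rounds. However, its contraction factor contains $\Delta/\lambda$, where $\Delta$ is the distance between local and pooled covariances and $\lambda$ is the regularization parameter. The guarantee therefore needs $\Delta$ to vanish polynomially in the sample size $N$.

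The optimization lower bounds of Arjevani & Shamir (2015) do not show that this is necessary, because a learner need not solve the ridge problem or even output a linear function. This leaves the question: *what is the best generalization error that any few-round protocol can guarantee at a given level of heterogeneity?*

We answer it for a fixed number of equally sized clients, up to logarithmic factors and in the worst case over the feature dimension. Let $r$ and $\gamma$ be the source and capacity exponents, with $2r+\gamma>1$, and put
$$\lambda_*=N^{-\frac1{2r+\gamma}},\qquad \mu_*=N^{-\frac1{2r+1+2\gamma}}.$$
The minimax squared error is
$$
\psi(\Delta)=\begin{cases}
N^{-\frac{2r}{2r+\gamma}}, & r\le\frac12\ \text{ or }\ \Delta\le\lambda_*,\\[1mm]
N^{-\frac1{1+\gamma}}\,\Delta^{\frac{\gamma(2r-1)}{1+\gamma}}, & r>\frac12,\ \ \lambda_*\le\Delta\le\mu_*,\\[1mm]
N^{-\frac{2r+1}{2r+1+2\gamma}}, & r>\frac12,\ \ \Delta\ge\mu_*.
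\end{cases}\tag{1}
$$
For example, when $r=\gamma=1$ the three regimes are $N^{-2/3}$, $\sqrt{\Delta/N}$ and $N^{-3/5}$. The result has two parts.

**1) The algorithmic side.** A gated Newton method has risk $O(\psi(\Delta)\log N)$ after $O(\log^5N)$ rounds. It makes no assumption on how the local regression functions differ.

**2) The statistical side.** Every protocol with $T$ rounds and $b$ bits per model coordinate has worst-case risk at least $\psi(\Delta)/(Tb\log N)^{O(1)}$, for $Tb$ up to a small power of $N$. This holds even when all clients share one regression function.

## 2 Problem Setup

There are $m\ge2$ clients and one server. Client $j$ holds $n$ independent examples from a distribution $\rho_j$, independently of the other clients, and $N=mn$. As in the FedNewton algorithm, the feature map takes values in $\mathbb R^M$. We identify an input with its feature vector $x$ and normalize so that $\|x\|\le1$ and $|y|\le1$.

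The pooled distribution is $\rho=\frac1m\sum_j\rho_j$. The target is $f^*(x)=\mathbb E_\rho[y\mid x]$, and the excess risk of $f$ is $\|f-f^*\|_\rho^2=\mathbb E_\rho(f(x)-f^*(x))^2$. The local regression functions $f_j^*(x)=\mathbb E_{\rho_j}[y\mid x]$ may differ from $f^*$ in any way.

**Definition 1** (Protocols). *A $(T,b)$-protocol has shared randomness and runs for $T$ rounds. In each round, every client uploads $bM$ bits and the server then broadcasts $bM$ bits. A message is any measurable function of what its sender knows. At the end, the server outputs any function $\hat f$.*

For a weight function $a$ with values in $[0,1]$, write
$$C_j(a)=\mathbb E_{\rho_j}[a(x)xx^\top],\qquad C(a)=\frac1m\sum_jC_j(a),$$
and abbreviate $C_j=C_j(1)$ and $C=C(1)$. A *batch* contains equally many examples from every client. Hats, as in $\hat C(a)$, $\hat C_j(a)$ and $\hat{\mathbb E}$, denote empirical versions on the batch in use. Multiplying a vector by $\hat C(a)$, or by a matrix that one client holds, takes $O(1)$ rounds.

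## 3 Federated Learning with a Gated Newton Method

Algorithm 1 has three stages.

- Stage I fits one linear model at a coarse regularization level $\mu$, where the pooled problem can be solved quickly. This is the only stage that uses regularity above $r=1/2$.
- Stage II divides the input space among $O(\log N)$ *gates*, which are nonnegative functions summing to one. Under each gate, the Hessian of one client, its *leader*, preconditions the pooled Hessian.
- Stage III fits one linear head per gate by Newton-type steps.

The internal parameters are
$$\ell=\lceil\log_2(2MN)\rceil,\quad p=2\ell+1,\quad \eta=\frac1{30p},\quad q=33p\ell,\quad K=2^{18}\ell q,\quad \epsilon=\frac{c\,\ell^6}{N},$$
where $c$ is a sufficiently large constant. Each stage uses its own third of the data. Stage II splits its third into $m\ell q$ equal batches.

---

**Algorithm 1** Gated federated Newton method

**Input:** Regularization levels $\mu$ and $\lambda$, and the parameters $r,R$ of Assumption 2.

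**Stage I** (if it is skipped, set $\bar w=0$).

1. Starting from $\hat w^0=0$, compute $\hat w^i=(\hat C+\mu I)^{-1}(\hat{\mathbb E}[xy]+\mu\hat w^{i-1})$ for $i=1,\dots,\lceil r\rceil$, using a solver from Proposition 1.
2. Let $\bar w$ be the projection of the last iterate on the ball of radius $R$.

**Stage II.** Set $\omega\equiv1$. For each epoch $i=0,\dots,\ell-1$, put $\theta^2=16q\,2^i$ and run steps 3–5 for $j=1,\dots,m$ in turn.

3. Set $S_0=\mathbb R^M$ and $a_0\equiv1$.
4. For $t=0,\dots,q-1$, take a fresh batch and a fresh $g\sim N(0,I_M)$, and compute
$$\hat H=\hat C_j(\omega a_t)+\epsilon I,\qquad \hat G=\hat C(\omega\mathbf 1_{S_t})+\epsilon I,$$
$$v=(\hat H^{-1}\hat G)^\ell\hat H^{-1/2}g,\qquad u=v/(v^\top\hat Hv)^{1/2},$$
$$S_{t+1}=S_t\cap\{x:|u^\top x|\le\theta\},\qquad a_{t+1}=e^{-\eta}a_t+(1-e^{-\eta})\mathbf 1_{S_{t+1}}.$$
5. Create the gate $\pi=\omega a_q$ with leader $j$. Replace $\omega$ by $\omega(1-a_q)$.

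The weight $\omega$ left after the last epoch is one more gate, with leader 1.

**Stage III.** For each gate $\pi$ with leader $j$:

6. Starting from $\bar w$, repeat $O(K\ell)$ times
$$w\leftarrow w-\frac1{8K}\big(\hat C_j(\pi)+\lambda I\big)^{-1}\Big(\hat{\mathbb E}\big[\pi(x)\,x\,(w^\top x-y)\big]+\lambda(w-\bar w)\Big),$$
and call the result $\hat w_\pi$.

**Output:** $\hat f(x)=\sum_\pi\pi(x)\,\mathrm{clip}_{[-1,1]}(\hat w_\pi^\top x)$.

---

**Communication complexity.** The gates are determined by the vectors $u$, which are broadcast. Stage II has $O(\ell^3)$ steps of $O(\ell)$ rounds each. Stage III has $m\ell+1$ gates and uses $O(\ell^4)$ rounds per gate. The proofs show that $O(\ell^2)$ bits per coordinate suffice.

## 4 Main Results

### 4.1 Notations and Assumptions

Fix $m\ge2$, $r>0$ and $\gamma\in(0,1]$ with $2r+\gamma>1$. Also fix $Q^2\ge2$, $R\ge1$ and $\chi\ge1$, and suppose $M\le N^\chi$, so that $\ell\asymp\log N$. Constants, including those in $\lesssim$ and $O(\cdot)$, depend only on these fixed quantities. All statements are for $N$ larger than such a constant.

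**Assumption 1** (Capacity). *$\mathcal N(\lambda):=\operatorname{tr}\big(C(C+\lambda I)^{-1}\big)\le Q^2\lambda^{-\gamma}$ for all $\lambda\in(0,1]$.*

**Assumption 2** (Source). *$f^*(x)=\langle w^*,x\rangle$, where $w^*\in\operatorname{range}(C)$ and $\|C^{1/2-r}w^*\|\le R$.*

Assumption 2 is the usual source condition for the pooled integral operator, written in feature space. For $\Delta\in[0,1]$, let $\mathcal P_M(\Delta)$ be the class of tuples $(\rho_1,\dots,\rho_m)$ that satisfy both assumptions and
$$\max_j\|C_j-C\|\le\Delta .$$
The value $\Delta=1$ imposes no restriction. The federated minimax risk is
$$\mathfrak R_{T,b}(\Delta)=\max_{M\le N^\chi}\ \inf_{(T,b)\text{-protocols}}\ \sup_{\mathcal P_M(\Delta)}\ \mathbb E\|\hat f-f^*\|_\rho^2 .$$

For $r>1/2$ it is convenient to define
$$\mu=\max\{\lambda_*,\min\{\Delta,\mu_*\}\},\qquad D=(N\mu^{2r-1})^{\frac\gamma{1+\gamma}} .\tag{2}$$
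Direct substitution gives
$$\psi(\Delta)=\frac DN=D^{-1/\gamma}\mu^{2r-1},\qquad N^{\frac{\gamma}{2r+\gamma}}\le D\le\min\{\sqrt N,\mu^{-2\gamma}\},\tag{3}$$
and $D=\mu^{-2\gamma}$ when $\mu=\mu_*$.

### 4.2 Error Decomposition

The next two results need neither assumption and hold for any heterogeneity.

**Theorem 1.** *With probability at least $1-1/N$, every gate $\pi$ and its leader $j$ satisfy*
$$\tfrac1m\,C_j(\pi)\preceq C(\pi)\preceq K\big(C_j(\pi)+\epsilon I\big).$$

The same weight $\pi$ appears on both sides, as a Newton step requires. Cutting away inputs on which the pooled covariance is too large also shrinks the leader's covariance. Step 4 handles this by letting removed inputs fade geometrically.

**Theorem 2.** *Let $\lambda\in[\epsilon,1]$, and let $\bar w$ be computed from the first third of the data, with $\|\bar w\|\le R$. Stages II and III form an $(O(\ell^5),O(\ell^2))$-protocol, and*
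$$\mathbb E\|\hat f-f^*\|_\rho^2\lesssim\ell\left(\mathbb E\mathcal A+\frac{\mathcal N(\lambda)+1}{N}\right),\qquad \mathcal A=\min_w\Big\{\|\langle w,\cdot\rangle-f^*\|_\rho^2+\lambda\|w-\bar w\|^2\Big\}.$$

Neither kind of heterogeneity appears in this bound. Data heterogeneity matters only through the quality of the centre $\bar w$ that can be computed in few rounds.

### 4.3 Upper Bound

**Theorem 3.** *For every $\Delta\in[0,1]$ and $M\le N^\chi$, Algorithm 1 can be tuned so that it is an $(O(\log^5N),O(\log^2N))$-protocol and*
$$\sup_{\mathcal P_M(\Delta)}\mathbb E\|\hat f-f^*\|_\rho^2\lesssim\psi(\Delta)\log N .$$

The two thresholds in (1) come from two ways to solve the ridge problem at level $\mu$. A local Hessian is a good preconditioner when $\Delta\le\mu$. A sketched Hessian fits into a few messages when $\mathcal N(\mu)^2\lesssim M$. Either way, Stage I leaves a residual of norm about $\mu^{r-1/2}$, and the later stages use only the norm of that residual.

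### 4.4 Lower Bound

**Theorem 4.** *There are constants $c_0,c_1>0$ with the following property. For every $\Delta\in[0,1]$ and all integers $T,b\ge1$ with $Tb\le N^{c_0}$, there is a dimension $M\asymp N\psi(\Delta)$ in which every $(T,b)$-protocol satisfies*
$$\sup_{\mathcal P_M(\Delta)}\mathbb E\|\hat f-f^*\|_\rho^2\ge\frac{\psi(\Delta)}{(Tb\log N)^{c_1}} .$$
*This remains true if the supremum is restricted to instances in which $f_j^*=f^*$ for all $j$ and every $C_j$ satisfies Assumption 1.*

**Corollary 1.** *Let $T$ and $b$ be polylogarithmic in $N$ and at least as large as in Theorem 3. Then $\mathfrak R_{T,b}(\Delta)$ equals $\psi(\Delta)$ up to polylogarithmic factors, uniformly in $\Delta\in[0,1]$.*

For $r>1/2$, the requirement $\Delta\lesssim\lambda_*$ of FedNewton is thus necessary, up to logarithms, for every few-round protocol. Under unrestricted heterogeneity, the optimal rate is the centralized rate with $r$ replaced by $\frac12+\frac12(r-\frac12)$. Model heterogeneity does not affect the rate, since Theorem 3 allows it and Theorem 4 does not use it.

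**Remark 1** (Personalization). *Letting each client keep a private predictor does not help. The proof of Theorem 4 uses only the predictions at $M$ fixed inputs common to all clients, and a client can upload its predictions at these inputs with $O(M\log N)$ bits.*

**Remark 2** (Feature dimension). *The maximum over $M$ matters because the message budget grows with $M$. If $M\ge\lambda_*^{-2\gamma}$, the sketch fits at level $\lambda_*$, and the proof of Theorem 3 gives the centralized rate, up to a logarithm, for every $\Delta$.*

## 5 Compared with Related Work

Table 1: Guarantees for distributed and federated least squares, with logarithms omitted.

| Work | Data heterogeneity | Result | Scope |
|---|---|---|---|
| Lin et al. (2020) | $\Delta=0$ | centralized rate | $r\in[1/2,1]$ |
| FedNewton (Anonymous) | $\Delta\lesssim\lambda_*$ | centralized rate | $M$ numbers per round |
| FedNS (Li et al., 2024) | any | ridge solution | $M\mathcal N(\lambda)$ numbers per round |
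| Arjevani & Shamir (2015) | any | $\sqrt{\Delta/\lambda}$ rounds needed | optimization, span-type methods |
| Theorem 3 | any | risk at most $\psi(\Delta)$ | $M$ numbers per round, fixed $m$ |
| Theorem 4 | any | risk at least $\psi(\Delta)$ | all few-round protocols, worst-case $M$ |

**Compared with Newton-type FL methods.** Lin et al. (2020) and FedNewton allow the number of clients to grow polynomially, which we do not. They need identical or nearly identical covariances. FedNS tolerates heterogeneity, but its messages are larger by a factor of the effective dimension, which is polynomial in $N$ here. The sketched solver in Stage I is the preconditioner of Avron et al. (2017), run across clients.

**Compared with lower bounds.** Without their span assumption, Arjevani & Shamir (2015) treat one round. The bounds of Dereziński et al. (2026) and Shamir (2026) concern matrix–vector queries and do not limit general messages. Zhu & Lafferty (2018) study bit constraints for identically distributed data. Theorem 4 combines the classical chain quadratic with an induction modelled on pointer chasing (Nisan & Wigderson, 1993). Its additional idea is to hide the end of the chain in the *label noise*, so that any good denoiser must compute it.

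**Compared with filtering and mixture methods.** The random power probes and the trace potential in Stage II come from fast robust estimation (Jambulapati et al., 2020; Diakonikolas et al., 2023). Goel et al. (2024) use spectral filtering to obtain a one-sided moment bound under covariate shift. Our geometric fading, which makes the bound two-sided, is analogous to the Rubio de Francia iteration. Input-dependent mixtures of source predictors appear in Mansour et al. (2008). That improper outputs can save communication is known for classification (Balcan et al., 2012; Kane et al., 2019).

## 6 Conclusion and Future Work

For a fixed number of clients, the worst-case statistical cost of heterogeneity in few-round regression is given by (1), up to logarithms. We have not determined the dependence on a growing number of clients, the sharp trade-off for polynomially many rounds, or the rate for each individual dimension $M$. Adapting to unknown $r$ and $\Delta$ is also open.

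## Proofs

### A.1 Preliminaries

We use four published facts.

**(F1)** Let independent positive semidefinite $M\times M$ matrices have norm at most $\beta$ and means summing to $I$. For $\delta\in(0,1]$, their sum has spectrum in $[1-\delta,1+\delta]$ except with probability $2Me^{-\delta^2/(3\beta)}$ (Tropp, 2012).

**(F2)** If $\|\Sigma\|\le1$, $t\ge1$ and $s\ge c'(\operatorname{tr}\Sigma+t)$ for a universal constant $c'$, then the empirical second moment of $s$ samples from $N(0,\Sigma)$ is within $1/2$ of $\Sigma$ in operator norm, except with probability $e^{-t}$ (Koltchinskii & Lounici, 2017).

**(F3)** The singular values of an $M\times d$ standard Gaussian matrix, $d\le M$, lie within $\sqrt d+t$ of $\sqrt M$, except with probability $2e^{-t^2/2}$ (Davidson & Szarek, 2001).

**(F4)** If $U$ is Haar distributed on $SO(k)$ with $k\ge4$, and $\varphi$ is $\beta$-Lipschitz in Frobenius norm, then $\Pr(\varphi(U)\ge\mathbb E\varphi(U)+t)\le e^{-kt^2/(48\beta^2)}$ (Meckes, 2019, Theorem 5.17). By Gaussian concentration, the same bound holds for $G/\sqrt M$ when $G$ is $M\times k$ standard Gaussian and $M\ge k$.

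Call an estimate $\hat\Sigma$ of $\Sigma$ *accurate* if
$$e^{-\eta}(\Sigma+\epsilon I)\preceq\hat\Sigma+\epsilon I\preceq e^{\eta}(\Sigma+\epsilon I).$$
The same inequalities then hold with any larger number in place of $\epsilon$.

**Lemma 1.** *Given the past, each estimate $\hat C(a)$ or $\hat C_j(a)$ in Algorithm 1 is accurate with probability at least $1-N^{-2}$.*

*Proof.* The weight $a$ is independent of the batch, which has $n'\gtrsim N/\ell^3$ examples per client. Conjugate $\hat\Sigma+\epsilon I$ by $(\Sigma+\epsilon I)^{-1/2}$ and split its deterministic term into small pieces. Then (F1) applies with $\beta=1/(n'\epsilon)$ and $\delta=\eta/2$, and $\eta^2n'\epsilon\gtrsim c\,\ell$. ∎

**Lemma 2.** *If $0\preceq X\preceq Y$ and $p\ge2$, then $\operatorname{tr}X^p\le\operatorname{tr}(XY^{p-1})$.*

*Proof.* If $e$ is a unit eigenvector of $X$ with eigenvalue $z$, Jensen's inequality gives $z^{p-1}\le(e^\top Ye)^{p-1}\le e^\top Y^{p-1}e$. Multiply by $z$ and sum over an eigenbasis. ∎

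**Preconditioned iteration.** If $0\prec A\preceq B\preceq\kappa A$, the step $w\leftarrow w-B^{-1}(Aw-v)$ contracts the error in the $A$-norm by $1-1/\kappa$. A rounding error made at every step is therefore amplified in total by at most $\kappa$. In our applications all spectra lie between $N^{-O(1)}$ and $N^{O(1)}$. So $O(\kappa\ell)$ steps with $O(\ell)$ bits per coordinate reach any fixed inverse-polynomial accuracy. On failure events, messages are truncated to the allowed length.

### A.2 Error Decomposition for the Gated Method

*Proof of Theorem 1.* The left inequality is immediate from the definition of $C(\pi)$.

**Rounding.** The matrices $\hat H$ and $\hat G$ have spectra in $[1/N,2]$, and normalizing $g$ does not change $u$. Hence $O(\ell^2)$ bits per coordinate give $u$ up to Euclidean error 1. Since $\theta\ge4$, the implemented cut removes every input with $|u^\top x|>2\theta$ and no input with $|u^\top x|\le\theta/2$. We use only these two properties.

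**The remaining weight decays.** We claim that, as long as all estimates are accurate, epoch $i$ starts with $\mathbb E_{\rho_j}\omega\le2^{-i}$ for every $j$. Consider the turn of leader $j$. Since $a_t\ge\mathbf 1_{S_t}$,
$$u^\top C_j(\omega\mathbf 1_{S_t})u\le e^\eta u^\top\hat Hu\le2 .$$
By Markov's inequality, each cut removes $\omega$-weighted $\rho_j$-mass at most $8/\theta^2$. Because $a_q=1$ on $S_q$,
$$\mathbb E_{\rho_j}[\omega(1-a_q)]\le8q/\theta^2=2^{-i-1}.$$
The weight $\omega$ never increases, so the claim follows by induction. In particular, the last gate satisfies $C(\omega)\preceq2^{-\ell}I\preceq\epsilon I$.

**One cut.** Fix an epoch and a leader $j$, and put
$$H_t=C_j(\omega a_t)+\epsilon I,\qquad G_t=C(\omega\mathbf 1_{S_t})+\epsilon I,\qquad\Psi_t=\operatorname{tr}(H_t^{-1}G_t)^p .$$
By the min–max principle, $\operatorname{tr}(H^{-1}G)^p$ increases in $G$ and decreases in $H$. Condition on the past and on the batch of step $t$, and suppose that all estimates so far are accurate. Then $\theta^2\,\mathbb E_\rho\omega\le16q$.

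Let $\hat A$, $A$ and $A'$ be the conjugates of $\hat G$, $G_t$ and $G_{t+1}$ by $\hat H^{-1/2}$. We have $A'\preceq A\preceq e^\eta\hat A$ and $H_{t+1}\succeq e^{-\eta}H_t\succeq e^{-2\eta}\hat H$. With Lemma 2, this gives
$$\operatorname{tr}\hat A^p\le e^{2\eta p}\Psi_t,\qquad \Psi_{t+1}\le e^{2\eta p}\operatorname{tr}(A')^p\le e^{3\eta p-\eta}\operatorname{tr}(A'\hat A^{p-1}).\tag{4}$$

Put $\nu=\operatorname{tr}\hat A^{p-1}$ and $s(x)^2=x^\top\hat H^{-1/2}\hat A^{p-1}\hat H^{-1/2}x$. Since $v=\hat H^{-1/2}\hat A^\ell g$, we have $v^\top x\sim N(0,s(x)^2)$ and $\mathbb E_g[v^\top\hat Hv]=\nu$. For $s(x)>0$, the event $|v^\top x|\le s(x)/4$ has probability below $1/4$. The event $v^\top\hat Hv>4\nu$ has probability at most $1/4$. So an input with $s(x)\ge16\theta\sqrt\nu$ is cut with probability at least $1/2$.

Since $\hat H\succeq\epsilon I$, we have $\operatorname{tr}(A'\hat A^{p-1})\le\mathbb E_\rho[\omega\mathbf 1_{S_{t+1}}s^2]+\nu$. Split the expectation according to whether $s(x)\ge16\theta\sqrt\nu$. With $\Lambda=2^{16}q$,
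$$\mathbb E_g\operatorname{tr}(A'\hat A^{p-1})\le\tfrac12\operatorname{tr}(A\hat A^{p-1})+(256\cdot16q+1)\nu\le\tfrac12e^\eta\operatorname{tr}\hat A^p+\tfrac\Lambda8\operatorname{tr}\hat A^{p-1}.$$
Each eigenvalue $z$ of $\hat A$ satisfies $\frac\Lambda8z^{p-1}\le\frac18z^p+\Lambda^p$. Since $\frac58e^{5\eta p}=\frac58e^{1/6}<\frac34$, (4) yields
$$\mathbb E_g\Psi_{t+1}\le\tfrac34\Psi_t+2M\Lambda^p.\tag{5}$$

**All cuts.** Multiply $\Psi_t$ by the indicator that all earlier estimates are accurate, and iterate (5) from $\Psi_0\le M(2N)^p$. For $t\ge t_0=3p\ell$, the resulting expectation is at most $9M\Lambda^p$. By Markov's inequality, the probability that all earlier estimates are accurate but $G_t\preceq2\Lambda H_t$ fails is at most $9M2^{-p}\le2N^{-2}$.

There are $O(\ell^3)$ steps in total. By Lemma 1 and a union bound, with probability at least $1-1/N$ all estimates are accurate and $G_t\preceq2\Lambda H_t$ for every gate and every $t\in[t_0,q]$.

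Finally, $\eta(q-t_0)=\ell$, so the recursion for $a_t$ gives
$$a_q\le e^{-\ell}+\eta\sum_{t=t_0+1}^qe^{-\eta(q-t)}\mathbf 1_{S_t},\qquad e^{-\eta(q-t)}H_t\preceq H_q .$$
Therefore $C(\omega a_q)\preceq\epsilon I+2\ell\Lambda H_q\preceq KH_q$. ∎

*Proof of Theorem 2.* Outside an event of probability $O(1/N)$, the conclusion of Theorem 1 holds and all estimates of Stage III are accurate. The exceptional event contributes $O(1/N)$ to the risk, because $|\hat f|,|f^*|\le1$.

Fix a gate $\pi$ with leader $j$, and write $H=C(\pi)+\lambda I$ and $\hat H=\hat C(\pi)+\lambda I$. On the good event,
$$\hat H\preceq2H\preceq2(K+1)(C_j(\pi)+\lambda I)\preceq8K(\hat C_j(\pi)+\lambda I)\preceq8Km\hat H .$$
So step 6 reaches its fixed point up to error $1/N$. At an additive cost of $O(1/N)$ in the risk, we may take $\hat w_\pi$ to be this fixed point.

Condition on Stages I and II. Let $w_\pi$ minimize
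$$F(w)=\mathbb E_\rho\big[\pi\,(w^\top x-f^*)^2\big]+\lambda\|w-\bar w\|^2 .$$
Then $F(w_\pi)\le\mathcal A$. Since $\mathbb E_\rho[y\mid x]=f^*(x)$, the empirical and population normal equations give
$$\hat H(\hat w_\pi-w_\pi)=\xi:=(\hat{\mathbb E}-\mathbb E_\rho)\big[\pi\,x\,(y-w_\pi^\top x)\big].$$
On the good event $\hat H\succeq H/2$, and hence
$$F(\hat w_\pi)=F(w_\pi)+\|H^{1/2}\hat H^{-1}\xi\|^2\le\mathcal A+4\|H^{-1/2}\xi\|^2 .$$

The vector $\xi$ is a centred average of $\Theta(N)$ independent terms. Using $(y-w_\pi^\top x)^2\le8+2(f^*-w_\pi^\top x)^2$ and $x^\top H^{-1}x\le1/\lambda$,
$$\mathbb E\|H^{-1/2}\xi\|^2\lesssim\frac1N\,\mathbb E_\rho\big[\pi\,x^\top H^{-1}x\,(y-w_\pi^\top x)^2\big]\le\frac{8\operatorname{tr}(H^{-1}C(\pi))}N+\frac{2\mathcal A}{N\lambda}.$$
Here $N\lambda\ge1$, and $\operatorname{tr}(H^{-1}C(\pi))\le\mathcal N(\lambda)$ because $C(\pi)\preceq C$.

By convexity and clipping, $\|\hat f-f^*\|_\rho^2\le\sum_\pi F(\hat w_\pi)$. Summing over the $m\ell+1$ gates completes the proof. ∎

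### A.3 Excess Risk Upper Bound

**Proposition 1.** *Let $r>1/2$ and $\mu\in[\lambda_*,1]$. Suppose that $\Delta\le\mu$ or $M\ge\mu^{-2\gamma}$. On $\mathcal P_M(\Delta)$, Stage I can be run in $O(\ell^2)$ rounds with $b=O(\ell)$, and $\mathbb E\|\bar w-w^*\|^2\lesssim\mu^{2r-1}$.*

*Proof.* Events of probability $O(1/N)$ and numerical errors of size $1/N$ are harmless, since $\|\bar w\|,\|w^*\|\le R$ and $\mu^{2r-1}\ge1/N$. We therefore assume that $\hat C$ and $\hat C_1$ are accurate.

**Local solver.** If $\Delta\le\mu$, then $C+\mu I$ and $C_1+\mu I$ agree within a factor 2. A constant multiple of $\hat C_1+\mu I$ then preconditions $\hat C+\mu I$ with $\kappa=O(1)$.

**Sketched solver.** Suppose $M\ge\mu^{-2\gamma}$. Normalize the data matrix and the labels so that $\hat C=\Phi^\top\Phi$ and $\hat{\mathbb E}[xy]=\Phi^\top\mathbf y$. With $A=\Phi\Phi^\top+\mu I$, step 1 reads
$$\hat w^i=\hat w^{i-1}+\Phi^\top A^{-1}(\mathbf y-\Phi\hat w^{i-1}).$$
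Each client stores the dual coordinates of its own examples, so multiplication by $A$ takes one round.

The quantity $X=\operatorname{tr}((C+\mu I)^{-1}\hat C)$ is a sum of independent terms in $[0,1]$ with mean $\mathcal N(\mu)$. Thus $\mathbb Ee^X\le e^{2\mathcal N(\mu)}$, and $X\le2\mathcal N(\mu)+\ell$ except with probability $e^{-\ell}$. The matrix $\Sigma=A^{-1/2}\Phi\Phi^\top A^{-1/2}$ has norm at most 1 and trace at most $2X$.

Let $\Omega$ be a shared $M\times s$ matrix of independent $N(0,1/s)$ entries, with $s\asymp\mu^{-\gamma}+\ell$ large enough. By (F2), except with probability $e^{-\ell}$, the matrix $B=\Phi\Omega\Omega^\top\Phi^\top+\mu I$ satisfies $A\preceq2B\preceq3A$. Moreover,
$$B^{-1}=\mu^{-1}\Big(I-\Phi\Omega\,(\Omega^\top\hat C\Omega+\mu I)^{-1}\Omega^\top\Phi^\top\Big).$$
Each client uploads $\Omega^\top\hat C_j\Omega$ once, which is $s^2=O(M+\ell^2)$ numbers. After that, multiplication by $B^{-1}$ takes one round.

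**Statistical error.** Let $w^0=0$ and $w^i=(C+\mu I)^{-1}(Cw^*+\mu w^{i-1})$. Then $w^*-w^i=\mu^i(C+\mu I)^{-i}w^*$. Hence $\|w^i\|\le R$ and $\|w^*-w^{\lceil r\rceil}\|\le R\mu^{r-1/2}$. Subtracting the two recursions gives
$$\hat w^i-w^i=(\hat C+\mu I)^{-1}\big(\mu(\hat w^{i-1}-w^{i-1})+\xi_i\big),\qquad\xi_i=(\hat{\mathbb E}-\mathbb E_\rho)[x(y-x^\top w^i)].$$
We have $\|\mu(\hat C+\mu I)^{-1}\|\le1$ and
$$\|(\hat C+\mu I)^{-1}\xi_i\|^2\le\frac2\mu\|(C+\mu I)^{-1/2}\xi_i\|^2 .$$
The right side has expectation $O(\mathcal N(\mu)/(N\mu))$. This is $O(\mu^{2r-1})$ because $\mu\ge\lambda_*$. ∎

*Proof of Theorem 3.* We apply Theorem 2 in three cases. In each, $\lambda\in[\epsilon,1]$ for large $N$.

If $r\le1/2$, skip Stage I and take $\lambda=\lambda_*$. Then
$$\mathcal A=\lambda\langle w^*,C(C+\lambda I)^{-1}w^*\rangle\le R^2\lambda_*^{2r},\qquad \mathcal N(\lambda)/N\le Q^2\lambda_*^{2r}.$$

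If $r>1/2$ and $M<D$, skip Stage I and take $\lambda=D/N$. Then $\mathcal A\le R^2D/N$ and $\mathcal N(\lambda)\le M<D$.

If $r>1/2$ and $M\ge D$, take $\mu$ from (2) and $\lambda=D^{-1/\gamma}$. Either $\Delta\le\mu$, or $\mu=\mu_*$ and $M\ge D=\mu^{-2\gamma}$. So Proposition 1 applies. By (3), $\mathbb E\mathcal A\lesssim\lambda\mu^{2r-1}=D/N$, and $\mathcal N(\lambda)\le Q^2D$. ∎

### A.4 Excess Risk Lower Bound

We begin with a two-player problem. Let $L$ be even. Let $U_1,\dots,U_{L-1}$ be Haar distributed on $SO(k)$, and let $G$ be an $M\times k$ standard Gaussian matrix, all independent. Alice holds the $U_s$ with $s$ odd. Bob holds the others and $G$. Put $u_0=e_1$ and $u_s=U_su_{s-1}$.

**Lemma 3.** *Suppose that the players have shared randomness and exchange simultaneous messages for at most $L-1$ rounds, using $B\ge1$ bits in total. Let $2^{24}L^2\sqrt B\le k\le M$. If $V\in\mathbb R^M$ is any function of the transcript, the shared randomness and $U_1,\dots,U_{L-1}$, then*
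$$\Pr\big(\|V-Gu_{L-1}\|\ge\sqrt M/2\big)\ge0.9 .$$

*Proof.* Fix the shared randomness. Put
$$h=\lceil\sqrt B\rceil,\qquad\zeta=\sqrt{h/k}+\sqrt{96(B+1)/(hk)} .$$
Then $\zeta\le16B^{1/4}k^{-1/2}\le1/(256L)$.

Let $\mathcal F_s$ be generated by the first $s-1$ rounds and $U_1,\dots,U_{s-1}$. Let $\delta_s$ be the supremum of $\mathbb E\|Pu_s\|$ over $\mathcal F_s$-measurable orthogonal projections $P$ of rank at most $h$. Clearly $\delta_1\le\sqrt{h/k}\le\zeta$. We show that $\delta_{s+1}\le\delta_s+\zeta$.

Suppose that Alice holds $U_s$; the other case is symmetric. Let $\mathcal F'$ be generated by $\mathcal F_s$ and Bob's message in round $s$. A transcript restricts the inputs to a product set. So the two inputs are independent given $\mathcal F_s$ and also given $\mathcal F'$, and Alice's input has the same conditional law under both.

Let $P$ project on the top $h$ eigenvectors of $\mathbb E[u_su_s^\top\mid\mathcal F_s]$, and put $v=(I-P)u_s$. That matrix has trace 1, so $\mathbb E[vv^\top\mid\mathcal F']\preceq I/h$. Let $P'$ be an $\mathcal F_{s+1}$-measurable projection of rank at most $h$. Both $P'$ and $v$ are determined by $\mathcal F'$ and Alice's input. For a deterministic matrix $X$, define
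$$\varphi(X)=\mathbb E\big[\|P'Xv\|\ \big|\ \mathcal F'\big].$$
By conditional independence, $\mathbb E\|P'U_{s+1}v\|=\mathbb E\varphi(U_{s+1})$.

Given $\mathcal F'$, the function $\varphi$ is $h^{-1/2}$-Lipschitz in Frobenius norm, and its Haar mean is at most $\sqrt{h/k}$. Put $Y=(\varphi-\sqrt{h/k})_+$. Integrating (F4) shows that $e^{khY^2/96}$ has Haar mean at most 2. Apply the Donsker–Varadhan inequality to the conditional law of $U_{s+1}$ and average over $\mathcal F'$:
$$\frac{kh}{96}\,\mathbb E\,Y(U_{s+1})^2\le I(U_{s+1};\mathcal F')+\ln2\le B+1 .$$
The last step holds because $U_{s+1}$ is independent of $U_1,\dots,U_{s-1}$ and the messages contain at most $B$ bits. Thus $\mathbb E\|P'U_{s+1}v\|\le\zeta$. Since $\|P'u_{s+1}\|\le\|Pu_s\|+\|P'U_{s+1}v\|$, we obtain $\delta_{s+1}\le\delta_s+\zeta$.

Now repeat the argument for $s=L-1$, with $G/\sqrt M$ in place of $U_{s+1}$ and with $P'$ the projection on the span of $V$. It gives
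$$\mathbb E\big[\|P'Gu_{L-1}\|\,\mathbf 1\{\|G\|\le3\sqrt M\}\big]\le(3\delta_{L-1}+\zeta)\sqrt M\le3\sqrt M/256 .$$
By (F3), $\|G\|\le3\sqrt M$ and $\|Gu_{L-1}\|\ge\frac34\sqrt M$ except with probability $4e^{-M/64}$. By Markov's inequality, with probability at least $0.9$ these hold together with $\|P'Gu_{L-1}\|\le\sqrt M/4$. Then $\|V-Gu_{L-1}\|\ge\|(I-P')Gu_{L-1}\|\ge\sqrt M/2$. ∎

*Proof of Theorem 4.* We use twice that a positive semidefinite $X$ of rank at most $d$ and norm at most $d^{-1/\gamma}$ satisfies
$$\operatorname{tr}\big(X(X+\lambda I)^{-1}\big)\le d\,(\|X\|/\lambda)^\gamma\le\lambda^{-\gamma}.\tag{6}$$
The left side is subadditive in $X$. Throughout the proof, $\alpha^2=M^{1-1/\gamma}$.

**The centralized regime.** Suppose $r\le1/2$ or $\Delta\le\lambda_*$, and take $M=\lfloor\lambda_*^{-\gamma}\rfloor$. Every client draws $x=\alpha e_i$ with $i$ uniform. The label is $\pm1$ with mean $\pm\frac14\sqrt{M/N}$, with one unknown sign for each $i$. Then $C_j=C=M^{-1/\gamma}I$, and both assumptions hold. Changing one sign changes the law of the pooled sample by Kullback–Leibler divergence at most $3/16$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), any estimator misses a constant fraction of the signs in expectation for some sign vector. Its risk is therefore $\gtrsim M/N\asymp\psi(\Delta)$.

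From now on $r>1/2$ and $\Delta>\lambda_*$, so that $\mu\le\Delta$ in (2).

**Step 1: parameters.** Put
$$M=\lceil D\rceil,\quad W=Tb\log^2N,\quad L=2T+2,\quad k=\lceil2^{24}L^2\sqrt{WM}\rceil,\quad d=Lk .$$
By (3), we may choose $c_0$ so that $W^{12}\le M$. For large $N$,
$$L+1\le W,\qquad d\le W^4\sqrt M\le W^5\mu^{-\gamma},\qquad(L+1)d=o(M).$$
Also put
$$\mu'=\mu W^{-5/\gamma},\quad a=14+(3+5/\gamma)(2r-1),\quad\tau^2=\frac{\mu^{2r-1}}{MW^a},\quad\varsigma=\frac1{\log N}.$$
Then $\mu'\le d^{-1/\gamma}$. By (3),
$$\frac{D}{NW^a}\lesssim\alpha^2\tau^2\le\frac{D}{NW^a}.\tag{7}$$

**Step 2: instances.** Let $Z=[Z_1,\dots,Z_L]$ have $M\times k$ blocks, and let $w\in\operatorname{range}(Z)$. Let $Z^{(1)}$ and $Z^{(2)}$ collect the odd and even blocks. Define the instance $\mathcal I(Z,w)$ as follows.

- With probability $1/2$, a client draws $x=\alpha e_i$ with $i$ uniform in $\{1,\dots,M\}$.
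- Otherwise, client $j\in\{1,2\}$ draws a uniform column of $\sqrt{\mu'd/(16M)}\,Z^{(j)}$, and a client $j\ge3$ draws $x=0$.
- The label is $\langle w^*,x\rangle$, with $w^*=\tau w$, plus independent $N(0,\varsigma^2)$ noise conditioned to lie in $[-\frac12,\frac12]$.

Call $(Z,w)$ *valid* if all $d$ singular values of $Z$ lie in $[\sqrt M/(2L),4\sqrt M]$ and $\|w\|^2\le W^{13}M$. We check that a valid pair gives an instance in $\mathcal P_M(\Delta)$.

We have $\|x\|\le1$ because $\mu'd\le1$. The pooled covariance is
$$C=\tfrac12M^{-1/\gamma}I+\frac{\mu'}{16mM}ZZ^\top .$$
Each of $C,C_1,\dots,C_m$ equals $\frac12M^{-1/\gamma}I$ plus a positive semidefinite matrix of rank at most $d$ and norm at most $\mu'$. So $\|C_j-C\|\le\mu'\le\Delta$, and (6) gives Assumption 1 for all these matrices.

On the invariant subspace $\operatorname{range}(Z)$ we have $C\succeq\mu'/(64mL^2)$. Therefore
$$\|w^*\|^2\le\|C^{1/2-r}w^*\|^2\le(64mL^2/\mu')^{2r-1}\tau^2W^{13}M\le1/W\le1/4 .$$
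This gives Assumption 2 and $|y|\le1$.

**Step 3: hiding the chain in the noise.** Take $U_s$, $G$ and $u_s$ as in Lemma 3, and write $U=(U_1,\dots,U_{L-1})$. Let $F_0,\dots,F_{L-1}\in\mathbb R^{M\times k}$, $g\in\mathbb R^d$ and $\xi'\in\mathbb R^M$ be shared, independent and standard Gaussian. Set $F_L=G$, $U_L=I$ and
$$Z_s=F_{s-1}-F_sU_s,\qquad s=1,\dots,L .$$
Alice knows $Z^{(1)}$ and Bob knows $Z^{(2)}$.

Let $O_s=U_s\cdots U_1$ and $O_0=I$. Given $U$, the matrices $\tilde F_s=F_sO_s$ are independent standard Gaussian, and $Z_sO_{s-1}=\tilde F_{s-1}-\tilde F_s$. The $(L+1)\times L$ difference matrix has singular values in $[1/L,2]$. By (F3), $Z$ therefore has valid singular values with probability $1-o(1)$.

Put $\sigma=(L+1)^{-1/2}$ and define $\xi_0$ by
$$\sigma\xi_0=\frac1{L+1}\sum_{s=0}^L\tilde F_se_1=\frac1{L+1}\Big(\sum_{s=0}^{L-1}F_su_s+Gu_{L-1}\Big).\tag{8}$$
The mean of independent standard Gaussians is independent of their differences. So $\xi_0\sim N(0,I_M)$ is independent of $(U,Z)$. Moreover, $F_0e_1-\sigma\xi_0$ is a function of $(U,Z)$ and lies in $\operatorname{range}(Z)$.

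Let $\Pi$ be the orthogonal projection on $\operatorname{range}(Z)$, and let $\kappa=W^2\sqrt{d/M}$. Define
$$z=F_0e_1+\kappa Zg,\qquad w=\Pi(z-\sigma\xi'),\qquad w_0=\Pi z,\qquad\xi=(I-\Pi)\xi_0+\Pi\xi' .$$
Then
$$z=w+\sigma\xi.\tag{9}$$
Since $\mathbb E\|w\|^2\le2M+2\kappa^2Md\le4W^{12}M$, the pair $(Z,w)$ is valid with probability $1-o(1)$.

The vector $w_0$ is a function of $(U,Z,\Pi\xi_0,g)$. Hence $\xi\sim N(0,I_M)$ is independent of $(Z,w_0)$.

Given $(U,Z,\xi_0,\xi')$, the vectors $w$ and $w_0$ are Gaussian with covariance $\kappa^2ZZ^\top$, and their means differ by $\sigma\Pi\xi'$. When $Z$ has valid singular values, their total variation distance is at most $L\|\Pi\xi'\|/(\kappa\sqrt M)$. This has expectation at most $L/W^2$. Consequently,
$$d_{\rm TV}\big((Z,w,\xi),(Z,w_0,\xi)\big)=o(1).\tag{10}$$

**Step 4: simulating the clients.** The players cannot compute $w$, but they can generate its labels.

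In one preliminary round, each player sends their part of $\kappa Zg$, with entries truncated to $[-N,N]$ and rounded to precision $N^{-3}$. Both then know a vector $\tilde z$ that satisfies $\|\tilde z-z\|\le N^{-2}$ with probability $1-o(1)$.

They draw the indices of all $N$ inputs from shared randomness. Let $n_i$ be the number of times $\alpha e_i$ is drawn. Its mean is $N/(2M)\gtrsim\sqrt N$, so with probability $1-o(1)$ all $n_i\le N/M$. In that case (7) gives $n_i(\alpha\tau\sigma)^2\le\varsigma^2/2$; otherwise the players act arbitrarily. They assign labels using shared Gaussian noise, independent across the following groups.

- An input $x$ of the second kind in Step 2 receives $\tau\langle x,\tilde z-\sigma\xi'\rangle$ plus its own $N(0,\varsigma^2)$ noise.
- The $n_i$ copies of $\alpha e_i$ receive $\alpha\tau\tilde z_i$ plus a noise vector of covariance $\varsigma^2I-(\alpha\tau\sigma)^2\mathbf 1\mathbf 1^\top$.

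Alice now knows the data of client 1, Bob knows those of client 2, and both know the remaining data. They run the protocol, extended arbitrarily to data that violate the boundedness conditions. In total they use $T+1\le L-1$ rounds and at most $WM$ bits.

We compare this simulation with a genuine experiment.

1. The noise covariance is at least $\varsigma^2I/2$. So replacing $\tilde z$ by $z$ changes the law of $(Z,w,\text{data})$ by $o(1)$ in total variation.
2. After that replacement, an input of the second kind has label $\tau\langle x,w\rangle$ plus noise, because $x\in\operatorname{range}(Z)$. By (9), a copy of $\alpha e_i$ has label $\alpha\tau w_i+\alpha\tau\sigma\xi_i$ plus noise.
3. By (10), we may replace $w$ by $w_0$ at a further cost $o(1)$. Then $\xi$ is independent of $(Z,w_0)$, and the total label noise is exactly i.i.d. $N(0,\varsigma^2)$.
4. Conditioning each noise variable to lie in $[-\frac12,\frac12]$ costs at most $2Ne^{-(\log N)^2/8}=o(1)$.

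Thus the simulated law of $(Z,w,\text{data})$ is within $o(1)$ of the law obtained by drawing $(Z,w_0)$ and then sampling from $\mathcal I(Z,w_0)$.

**Step 5: conclusion.** In the simulation, put $\hat w_i=\hat f(\alpha e_i)/(\alpha\tau)$ and
$$V=(L+1)(\tilde z-\hat w)-\sum_{s=0}^{L-1}F_su_s .$$
Lemma 3 applies to $V$ with $B=WM$. By (8) and (9),
$$V-Gu_{L-1}=(L+1)\Big[(w-\hat w)+(\tilde z-z)+\sigma\Pi(\xi'-\xi_0)\Big].$$
We have $\mathbb E\|(L+1)\sigma\Pi(\xi'-\xi_0)\|^2=2(L+1)d=o(M)$. So, with probability at least $0.9-o(1)$, the pair $(Z,w)$ is valid and $\|\hat w-w\|\ge\sqrt M/(4W)$. On this event, (7) gives
$$\|\hat f-f^*\|_\rho^2\ge\frac{\alpha^2\tau^2}{2M}\|\hat w-w\|^2\ge\frac{\alpha^2\tau^2}{32W^2}\gtrsim\frac{\psi(\Delta)}{W^{a+2}} .$$

This event depends only on $(Z,w)$, the data and the randomness of the protocol. By Step 4, the corresponding event has probability at least $1/2$ in the genuine experiment. Hence some valid instance has expected risk $\gtrsim\psi(\Delta)/W^{a+2}$. Since $W\le(Tb\log N)^2$, the theorem follows with $c_1=2a+5$. ∎

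Corollary 1 follows by combining Theorems 3 and 4.
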